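\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{url,xspace,array}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\GO}[1]{\ensuremath{\mathcal{O}\left(#1\right)}}
\newcommand{\Sw}{\ensuremath{\mathtt{Sweep}}\xspace}
\newcommand{\AccM}{\ensuremath{\mathtt{AccMut}}\xspace}
\newcommand{\AccRO}{\ensuremath{\mathtt{AccRO}}\xspace}
\newcommand{\Stp}{\ensuremath{\mathtt{Step}}\xspace}
\newcommand{\Pass}{\ensuremath{\mathtt{Pass}}\xspace}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
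\newtheorem{cor}{Corollary}

\begin{document}
\title{In-place Strassen multiplication with accumulation,\\
read-only inputs and leading constant $5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm for $C\leftarrow C+A\times B$ that never writes to $A$ or
$B$ and uses no temporary storage. Over any ring, for $n\times n$ matrices with
$n$ a power of two, it performs $5n^{\log_2 7}+\GO{n^{2.54}}$ arithmetic
operations. The in-place algorithm of Boyer, Dumas, Pernet and Zhou has leading
constant $7.2$ and does not accumulate. That of Dumas and Grenet accumulates,
but has leading constant $8$ and modifies its inputs before restoring them. The
constant $5$ is also the smallest at which Strassen's products can be formed and
recombined with unlimited memory. Two ideas are involved: three of the seven
recursive calls are run backwards, and operands are formed on top of occupied
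blocks of $C$. Over any field, the second idea also yields in-place
straight-line programs for accumulation with read-only inputs, of cost
$\GO{n^{\omega+\varepsilon}}$ for every $\varepsilon>0$, where $\omega$ is the
exponent of matrix multiplication.
\end{abstract}

\section{Introduction}
Put $\tau=\log_2 7\approx 2.807$ and let $n$ be a power of two. Strassen's
algorithm~\cite{Strassen} multiplies two $n\times n$ matrices with
$7n^\tau-6n^2$ operations. The leading constant is $6$ for Winograd's
variant~\cite{Winograd}, and it was lowered to $5$ by Cenk and Hasan~\cite{CH}
and by Karstadt and Schwartz~\cite{KS}. Here and below, constants refer to a
recursion carried down to $1\times1$ blocks. All these algorithms store
intermediate blocks, whereas the classical cubic algorithm performs
$C\leftarrow C+A\times B$ with no temporary and only reads $A$ and $B$.

Boyer, Dumas, Pernet and Zhou~\cite{BDPZ} showed that the plain product
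$C\leftarrow A\times B$ can be computed in place, from read-only inputs, in
$7.2n^\tau-13n^2+6.8n$ operations. Their workspace is the part of $C$ that is
still empty. There is no such part in a product with accumulation, and they
regarded extra memory as unavoidable in that case. Dumas and Grenet~\cite{DG}
later obtained an in-place accumulation with leading term $8n^\tau$, in a model
where $A$ and $B$ may be modified if they are restored. Recently, Morrison
Orozco, Sheffield and Williams~\cite{MSW} multiplied matrices of polynomially
bounded integers in time $n^{\omega+o(1)}$ with logarithmic free space, using a
separate ``catalytic'' memory of polynomial size that starts full and must be
restored. We know of no earlier algorithm with exponent below $3$ that
accumulates in place from read-only inputs.

We show that accumulation, read-only inputs and the absence of temporaries can
be had together, with no increase of the leading term. For $n$ a power of two and
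over any ring, we compute in place:
\begin{itemize}
\item $C\leftarrow C+A\times B$ in $5n^\tau+\frac92n^2\log_2n-3$ operations,
  if $A$ and $B$ may be modified and restored (theorem~\ref{thm:mut});
\item $C\leftarrow\alpha A\times B+\beta C$ in $5n^\tau+\GO{n^{2.54}}$
  operations and $C\leftarrow A\times B$ in $5n^\tau+\GO{n^{2.38}}$ operations,
  if $A$ and $B$ are read-only (theorem~\ref{thm:main}, our main result).
\end{itemize}
Over a field, the treatment of read-only inputs extends to other bilinear
schemes. For square schemes it preserves the exponent with no temporary, and it
preserves the leading constant up to any $\varepsilon>0$ with a number of scalar
temporaries independent of $n$ (corollary~\ref{cor:general}). All results
concern exact arithmetic.

Section~\ref{sec:strassen} fixes the notation and the model.
Section~\ref{sec:known} recalls the known schedules and explains why $5$ is the
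constant to aim for. The schedule that modifies and restores its inputs is in
section~\ref{sec:mut}. It serves as a subroutine in section~\ref{sec:ro}, where
the inputs become read-only. Other schemes are treated in
section~\ref{sec:general}, and table~\ref{tab:summary} collects the costs.

\section{Strassen's algorithm and in-place programs}\label{sec:strassen}
Entries belong to an associative ring with $1$, not necessarily commutative.
We write $X_{11},X_{12},X_{21},X_{22}$ for the quadrants of a matrix $X$. We
use the seven products in Strassen's original form:
\[
\begin{array}{ll}
M_1=(A_{11}+A_{22})(B_{11}+B_{22}),\qquad & M_5=(A_{11}+A_{12})B_{22},\\
M_2=(A_{21}+A_{22})B_{11}, & M_6=(A_{21}-A_{11})(B_{11}+B_{12}),\\
M_3=A_{11}(B_{12}-B_{22}), & M_7=(A_{12}-A_{22})(B_{21}+B_{22}).\\
M_4=A_{22}(B_{21}-B_{11}), &
\end{array}
\]
Strassen's identity reads $AB=D+E$, where
\begin{equation}\label{eq:DE}
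D=\begin{bmatrix}M_1+M_7&M_3\\M_2&M_1-M_2+M_3\end{bmatrix},\qquad
E=\begin{bmatrix}M_4-M_5&M_5\\M_4&M_6\end{bmatrix}.
\end{equation}

Write $M_i=u_i(A)v_i(B)$ and $(AB)_c=\sum_i w_{i,c}M_i$, where $u_i,v_i,w_i$
are vectors with entries in $\{0,\pm1\}$, indexed by the quadrants. To unroll
$d$ levels of recursion, cut each matrix into $2^d\times2^d$ blocks, indexed by
words $c\in\{11,12,21,22\}^d$. For $I=(i_1,\dots,i_d)\in\{1,\dots,7\}^d$ let
$u_I=u_{i_1}\otimes\dots\otimes u_{i_d}$, and define $v_I$ and $w_I$ likewise.
Then
\begin{equation}\label{eq:unroll}
(AB)_c=\sum_I w_{I,c}\,u_I(A)\,v_I(B).
\end{equation}
The \emph{weight} $|u|$ of an integer vector is the sum of the absolute values
of its entries.

\begin{lem}\label{lem:weights}
Let $U_c=\sum_Iw_{I,c}u_I$, $V_c=\sum_Iw_{I,c}v_I$ and $g_c=\sum_Iw_{I,c}$.
Then
\[
\sum_I|u_I|=\sum_I|v_I|=\sum_I|w_I|=12^d,\qquad
\sum_c|U_c|=\sum_c|V_c|=8^d,\qquad g_c=2^d\ \text{ for all }c.
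\]
\end{lem}
\begin{proof}
Let $d=1$. Each of the families $(u_i)$, $(v_i)$, $(w_i)$ has $12$ nonzero
entries, and $g_c=2$ by~\eqref{eq:DE}. For $c=11,12,21,22$ in this order,
\begin{align*}
U_c(A)&=A_{22},\quad 2A_{11}+A_{12},\quad A_{21}+2A_{22},\quad A_{11},\\
V_c(B)&=2B_{21}+B_{22},\quad B_{12},\quad B_{21},\quad B_{11}+2B_{12}.
\end{align*}
For general $d$ we have $U_c=U_{c_1}\otimes\dots\otimes U_{c_d}$, and $V_c$ and
$g_c$ factor in the same way. The lemma follows, since weights are
multiplicative under $\otimes$.
\end{proof}

A memory \emph{cell} holds one ring element, and $A$, $B$, $C$ occupy disjoint
cells. Each addition, subtraction or multiplication counts as one operation. An
\emph{elementary program} is a sequence of instructions
\begin{equation}\label{eq:instr}
x\leftarrow x\pm y\quad(\text{cost }1),\qquad
x\leftarrow x\pm yz\quad(\text{cost }2),
\end{equation}
where the cell $x$ is distinct from the cells $y$ and $z$. We abbreviate them
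with $\pe$ and $\me$. An elementary program $P$ has an inverse $P^{-1}$ of the
same cost, obtained by reversing the order of the instructions and changing
their signs.

A program is \emph{in place} if it uses no cell besides those of its inputs and
output. (On a machine without a multiply-add instruction, one register is needed
for $yz$, as in the classical algorithm.) Index computations are not included in
the operation counts; they are bounded separately in
proposition~\ref{prop:control}.

\section{Known schedules}\label{sec:known}
\subsection{Standard product}
With read-only inputs, the schedule of Douglas et al.~\cite{Douglas} costs
$6n^\tau-5n^2$ operations and $\frac23n^2$ extra cells. Two in-place algorithms
are given in~\cite{BDPZ}. One keeps this cost but destroys $A$ and $B$. The other
only reads them, and has leading term $7.2n^\tau$.

Karstadt and Schwartz~\cite{KS} reach $5n^\tau+\GO{n^2\log n}$, with
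temporaries, by running the recursion in another basis. This idea has a
precursor in the work of Bodrato~\cite{Bodrato}, and the changes of basis
themselves can be made in place, see Karppa and Kaski~\cite{KK}. It is shown
in~\cite{KS} that $5$ is optimal for recursive algorithms with a $2\times2$ base
case and seven products, in any basis. Our schedule is not a recursion of that
kind, so we record a version of the bound that makes no assumption on the
schedule. The argument is the usual count of distinct linear forms.

\begin{prop}\label{prop:lower}
Let $n=2^\ell$ and work over a field. Consider a circuit made of a linear circuit
computing the $u_I(A)$, $I\in\{1,\dots,7\}^\ell$, from $A$, a linear circuit
computing the $v_I(B)$ from $B$, the $7^\ell$ products $u_I(A)v_I(B)$, and a
linear circuit computing $AB$ from these products. It performs at least
$5n^\tau-4n^2$ operations, even if multiplications by constants are free.
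\end{prop}
\begin{proof}
The vectors $u_1,\dots,u_7$ have distinct nonempty supports, hence so do the
$u_I$. Thus the $u_I$ are pairwise non-proportional, and at most $4^\ell$ of them
are multiples of an input. Computing them takes at least $7^\ell-4^\ell$
additions. The same holds for the $v_I$, and for the $w_I$ seen as linear forms.

The $M_i$ are linearly independent. Indeed $A_{21}B_{12}$ occurs only in $M_6$,
$A_{12}B_{21}$ occurs only in $M_7$, and each of $M_1,\dots,M_5$ has a monomial
absent from the other four. So their tensor products $u_I(A)v_I(B)$ are
independent too, and the matrix of the last circuit must be $(w_{I,c})_{c,I}$.
By the transposition principle~\cite[chapter~13]{BCS}, a linear circuit with $a$
additions for a $p\times r$ matrix without zero rows or columns gives one with at
most $a+p-r$ additions for the transpose. Here this yields
$a+4^\ell-7^\ell\geq7^\ell-4^\ell$. The total is at least
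$7^\ell+4(7^\ell-4^\ell)$.
\end{proof}

\subsection{Product with accumulation}
With read-only inputs and leading term $6n^\tau$, Huss-Lederman et
al.~\cite{Huss} use $n^2$ extra cells, and~\cite{BDPZ} uses $\frac23n^2$. The
latter paper also gives a trade-off, with $(n/t)^2$ extra cells and leading term
$6t^{3-\tau}n^\tau$. This cost is cubic when the extra memory is constant.

The algorithm of~\cite{DG} forms each operand inside $A$ or $B$ and undoes this
afterwards. It makes $18$ block additions and $7$ accumulating calls per level,
hence $8n^\tau-6n^2$ operations. Dumas and Grenet prove that $18$ is optimal for
an in-place $2\times2$ step with seven products that restores its
inputs~\cite[theorem~9]{DG}, and they remark that a change of basis does not help
in that setting. We escape this bound by restoring the inputs only once, after
the whole recursion.

\section{Borrowing the input matrices}\label{sec:mut}
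Suppose that a recursive call leaves its three arguments transformed by fixed
linear maps. Adding a transformed quadrant to an untransformed one would be
meaningless. But if four calls involve each of the twelve quadrants exactly
once, then the quadrants of each matrix have all undergone the same map, and they
can be added again. We arrange for all the additions of a level to take place at
that moment. The three remaining calls receive transformed arguments, so we run
them \emph{backwards}. The pattern is reminiscent of the reflected Gray code.
Unlike the backward runs of reversible computing~\cite{Bennett}, which erase
intermediate results, ours compute new products.

\subsection{Changes of basis}
We need four elementary programs on the quadrants of a matrix $X$, each made of
three block additions:
\[
\begin{array}{llll}
\varphi:\quad & X_{12}\me X_{22};\quad & X_{21}\pe X_{22};\quad & X_{22}\pe X_{11},\\
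\pi: & X_{11}\me X_{22}; & X_{12}\pe X_{22}; & X_{21}\me X_{22},\\
\psi: & X_{22}\pe X_{21}; & X_{22}\me X_{12}; & X_{11}\me X_{22},\\
\rho: & X_{22}\pe X_{11}; & X_{22}\pe X_{12}; & X_{22}\me X_{21}.
\end{array}
\]
We use the same letters for the maps they compute. One has
\begin{equation}\label{eq:phi}
\varphi X=\begin{bmatrix}X_{11}&X_{12}-X_{22}\\X_{21}+X_{22}&X_{11}+X_{22}\end{bmatrix},
\qquad
\pi\varphi X=\begin{bmatrix}-X_{22}&X_{11}+X_{12}\\X_{21}-X_{11}&X_{11}+X_{22}\end{bmatrix}.
\end{equation}
For the matrices of~\eqref{eq:DE},
\begin{equation}\label{eq:psi}
\psi D=\begin{bmatrix}M_7&M_3\\M_2&M_1\end{bmatrix},\quad
\psi E=\begin{bmatrix}-M_6&M_5\\M_4&M_4-M_5+M_6\end{bmatrix},\quad
\rho\psi E=\begin{bmatrix}-M_6&M_5\\M_4&0\end{bmatrix}.
\end{equation}

On matrices of dimension $2^\ell$ we define programs
$\varphi_\ell,\psi_\ell,\pi_\ell,\rho_\ell$. They are empty for $\ell=0$. For
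$\ell\geq1$:
\begin{itemize}
\item $\varphi_\ell$ runs $\varphi$, then $\varphi_{\ell-1}$ on each of the four
  quadrants; $\psi_\ell$ is built from $\psi$ in the same way;
\item $\pi_\ell$ runs $\pi$, then $\pi_{\ell-1}$ on the quadrant $22$ only;
  $\rho_\ell$ is built from $\rho$ in the same way.
\end{itemize}
The first two cost $\frac34\ell4^\ell$ additions each. The last two cost
$3(4^{\ell-1}+\dots+1)=4^\ell-1$ additions each. Finally, we put
$\bar\varphi_\ell=\pi_\ell\circ\varphi_\ell$ and
$\bar\psi_\ell=\rho_\ell\circ\psi_\ell$.

\subsection{The schedule}
The elementary program $\Sw_\ell$ acts on three disjoint arrays $X,Y,Z$ of
dimension $2^\ell$. For $\ell=0$ it is the instruction $Z\pe XY$. For $\ell\geq1$
it is given in table~\ref{tab:sweep}, whose lines 5 to 13 apply $\pi$ to $X$ and
to $Y$, and $\rho$ to $Z$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
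\begin{tabular}{|rlc|rlc|}
\hline
\# & operation & product & \# & operation & product\\
\hline
1 & $\Sw_{\ell-1}(X_{22},Y_{22},Z_{22})$ & $M_1$ & 9 & $Y_{12}\pe Y_{22}$ & \\
2 & $\Sw_{\ell-1}(X_{21},Y_{11},Z_{21})$ & $M_2$ & 10 & $Y_{21}\me Y_{22}$ & \\
3 & $\Sw_{\ell-1}(X_{11},Y_{12},Z_{12})$ & $M_3$ & 11 & $Z_{22}\pe Z_{11}$ & \\
4 & $\Sw_{\ell-1}(X_{12},Y_{21},Z_{11})$ & $M_7$ & 12 & $Z_{22}\pe Z_{12}$ & \\
5 & $X_{11}\me X_{22}$ & & 13 & $Z_{22}\me Z_{21}$ & \\
6 & $X_{12}\pe X_{22}$ & & 14 & $\Sw_{\ell-1}^{-1}(X_{11},Y_{21},Z_{21})$ & $M_4$\\
7 & $X_{21}\me X_{22}$ & & 15 & $\Sw_{\ell-1}^{-1}(X_{12},Y_{11},Z_{12})$ & $M_5$\\
8 & $Y_{11}\me Y_{22}$ & & 16 & $\Sw_{\ell-1}^{-1}(X_{21},Y_{12},Z_{11})$ & $M_6$\\
\hline
\end{tabular}
\caption{Schedule $\mathtt{Sweep}_\ell(X,Y,Z)$: 4 forward calls, 9 additions,
3 backward calls}
\label{tab:sweep}
\end{table}

\begin{lem}\label{lem:sweep}
For all matrices $A,B,C$ of dimension $2^\ell$,
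\begin{align}
\Sw_\ell:\quad(\varphi_\ell A,\ \varphi_\ell B,\ \psi_\ell C)&\longmapsto
\bigl(\bar\varphi_\ell A,\ \bar\varphi_\ell B,\ \bar\psi_\ell(C+AB)\bigr),
\label{eq:fwd}\\
\Sw_\ell^{-1}:\quad(\bar\varphi_\ell A,\ \bar\varphi_\ell B,\ \bar\psi_\ell C)&\longmapsto
\bigl(\varphi_\ell A,\ \varphi_\ell B,\ \psi_\ell(C-AB)\bigr).
\label{eq:bwd}
\end{align}
Each of these programs costs $5\cdot7^\ell-3\cdot4^\ell$ operations, of which
$7^\ell$ are multiplications.
\end{lem}
\begin{proof}
For each $\ell$, \eqref{eq:bwd} follows from~\eqref{eq:fwd} applied to $C-AB$.
We prove~\eqref{eq:fwd} by induction, the case $\ell=0$ being the definition.

For a map $f$ on matrices of dimension $2^{\ell-1}$, let $[f]$ be the map that
applies $f$ to all four quadrants. If $f$ is additive, then $[f]$ commutes with
$\pi$ and with $\rho$, because these only add and subtract quadrants. Initially
the three arrays hold
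\[
[\varphi_{\ell-1}]\varphi A,\qquad[\varphi_{\ell-1}]\varphi B,\qquad
[\psi_{\ell-1}]\psi C.
\]

\emph{Lines 1 to 4.} Each of the twelve quadrants occurs exactly once, so
\eqref{eq:fwd} at level $\ell-1$ applies to each call, with quadrants of
$\varphi A$, $\varphi B$ and $\psi C$ as the three matrices. By~\eqref{eq:phi},
the products added in positions $22,21,12,11$ are $M_1,M_2,M_3,M_7$. By
\eqref{eq:psi} they form $\psi D$. The arrays now hold
\[
[\bar\varphi_{\ell-1}]\varphi A,\qquad[\bar\varphi_{\ell-1}]\varphi B,\qquad
[\bar\psi_{\ell-1}]\psi(C+D).
\]

\emph{Lines 5 to 13.} By the commutation above, the contents become
\[
[\bar\varphi_{\ell-1}]\pi\varphi A,\qquad[\bar\varphi_{\ell-1}]\pi\varphi B,\qquad
[\bar\psi_{\ell-1}]\rho\psi(C+D).
\]

\emph{Lines 14 to 16.} The quadrants $11,12,21$ of each array occur exactly once,
so \eqref{eq:bwd} at level $\ell-1$ applies to each call. By~\eqref{eq:phi}, the
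products \emph{subtracted} in positions $21,12,11$ are $-M_4,-M_5,M_6$.
By~\eqref{eq:psi} this amounts to adding $\rho\psi E$, whose quadrant $22$ is
zero.

Put $C'=C+D+E=C+AB$. At the end, the quadrant $c$ of $Z$ holds
$\psi_{\ell-1}((\rho\psi C')_c)$ for $c\neq22$, and
$\rho_{\ell-1}\psi_{\ell-1}((\rho\psi C')_{22})$ for $c=22$. So $Z$ is obtained
from $[\psi_{\ell-1}]\rho\psi C'=\rho\psi_\ell C'$ by applying $\rho_{\ell-1}$ to
the quadrant $22$. That is, $Z=\rho_\ell\psi_\ell C'=\bar\psi_\ell C'$. In the
same way, $X$ is obtained from $[\varphi_{\ell-1}]\pi\varphi A=\pi\varphi_\ell A$
by applying $\pi_{\ell-1}$ to the quadrant $22$. Hence $X=\bar\varphi_\ell A$, and
likewise $Y=\bar\varphi_\ell B$.

The cost satisfies $s_0=2$ and $s_\ell=7s_{\ell-1}+9\cdot4^{\ell-1}$, whose
solution is $5\cdot7^\ell-3\cdot4^\ell$. There is one multiplication per leaf of
the recursion.
\end{proof}

Algorithm~\ref{alg:mut} adds the conversions from and to the standard basis.

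\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $A$, $B$, $C$ of dimension $n=2^\ell$.
\Ensure $C\leftarrow C+AB$; $A$ and $B$ are restored.
\State Run $\varphi_\ell$ on $A$ and on $B$, and $\psi_\ell$ on $C$.
\State Run $\Sw_\ell(A,B,C)$.
\State Run $\pi_\ell^{-1}$ on $A$ and on $B$, and $\rho_\ell^{-1}$ on $C$.
\State Run $\varphi_\ell^{-1}$ on $A$ and on $B$, and $\psi_\ell^{-1}$ on $C$.
\end{algorithmic}
\caption{\texttt{AccMut}: in-place accumulation with mutable inputs}
\label{alg:mut}
\end{algorithm}

\begin{thm}\label{thm:mut}
Over any ring and for $n=2^\ell$, algorithm~\ref{alg:mut} is an in-place
elementary program mapping $(A,B,C)$ to $(A,B,C+AB)$. It performs
\[
W(n)=5n^\tau+\tfrac92n^2\log_2n-3
\]
operations, of which $n^\tau$ are multiplications. Its inverse maps $(A,B,C)$ to
$(A,B,C-AB)$ at the same cost.
\end{thm}
\begin{proof}
Correctness is~\eqref{eq:fwd}. Lines 1 and 4 cost $6\cdot\frac34\ell4^\ell$
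together, line 2 costs $5\cdot7^\ell-3\cdot4^\ell$, and line 3 costs
$3(4^\ell-1)$.
\end{proof}

For $n\geq16$, $W(n)$ is smaller than the $8n^\tau-6n^2$ of~\cite{DG}. For
$n\geq128$ it is also smaller than the $6n^\tau-5n^2$ of the schedule
of~\cite{BDPZ} that destroys its inputs.

\section{An in-place algorithm with read-only inputs}\label{sec:ro}
The only writable cells are now those of $C$. As in~\cite{BDPZ}, we set aside a
part of $C$ as workspace and compute it last. This part is occupied, so we
\emph{add} the operands to two blocks $X$ and $Y$ of $C$, called the
\emph{masks}, and let algorithm~\ref{alg:mut} work there. This gives $(X+S)(Y+T)$
where $ST$ is wanted. The identity
\[
ST=(X+S)(Y+T)-(X+S)Y-X(Y+T)+XY
\]
removes the masks. It is the cancellation familiar from the register programs of
Ben-Or and Cleve~\cite{BC} and from catalytic computation~\cite{BCKLS}.

Applied to each product, this identity would multiply the cost by four. We use
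instead the \emph{same} masks for all $7^d$ products of~\eqref{eq:unroll}. The
unwanted terms then add up to a single expression in each of the $4^d$ blocks of
the result, and $\GO{4^d}$ further products remove them.

\subsection{Masked products}
Let $n=2^\ell$, $1\leq d\leq\ell$, $t=2^d$ and $b=n/t$. Cut $A$, $B$, $C$ into
blocks of dimension $b$. Let $\mathcal T$ be a set of block positions in $C$, the
\emph{targets}, and let $X$, $Y$ be two distinct blocks of $C$ that are not
targets.

A \emph{term} is a triple $(u,v,w)$, where $u$ and $v$ are integer linear forms in
the blocks of $A$ and of $B$, and $w\in\{0,\pm1\}^{\mathcal T}$. A list
$\mathcal L$ of terms \emph{computes} $\mathcal T$ if
\[
(AB)_c=\sum_{(u,v,w)\in\mathcal L}w_c\,u(A)\,v(B)\qquad\text{for all }c\in\mathcal T.
\]
As in lemma~\ref{lem:weights}, we associate to such a list the sums
$U_c=\sum w_cu$, $V_c=\sum w_cv$ and $g_c=\sum w_c$.

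Algorithm~\ref{alg:step} processes one term. It forms the operands directly from
the input blocks, as is done in~\cite{Huang}. Its lines 3 to 5 are the device
of~\cite[equation~(2)]{DG} for sending one product to several destinations.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Ensure $C_e\pe w_e\,(X+u(A))(Y+v(B))$ for all $e\in\mathcal T$; $X$ and $Y$ are restored.
\State If $w=0$, return. Otherwise choose $c\in\mathcal T$ with $w_c\neq0$.
\State $X\pe u(A)$;\quad $Y\pe v(B)$
\State $C_e\me w_ew_c^{-1}C_c$ for all $e\in\mathcal T\setminus\{c\}$
\State $C_c\pe w_cXY$ \Comment{with $\AccM(X,Y,C_c)$ or its inverse}
\State $C_e\pe w_ew_c^{-1}C_c$ for all $e\in\mathcal T\setminus\{c\}$
\State $X\me u(A)$;\quad $Y\me v(B)$
\end{algorithmic}
\caption{$\mathtt{Step}(u,v,w)$: one masked product}
\label{alg:step}
\end{algorithm}

To check its specification, let $P$ be the product of the contents of $X$ and $Y$
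after line 2. Line 4 adds $w_cP$ to $C_c$ and restores these contents. So lines 3
and 5 together add $w_eP$ to $C_e$, and line 6 undoes line 2. We add an integer
multiple of a block by repeated additions or subtractions. Then \Stp is an
elementary program, and for $w\neq0$ it costs
\begin{equation}\label{eq:stepcost}
W(b)+2\bigl(|u|+|v|+|w|-1\bigr)b^2.
\end{equation}

Algorithm~\ref{alg:pass} processes a list. There $\one_c$ denotes the indicator
vector of the position $c$. For the two lists used in this section, $g_c=t$ for
all $c$, and line 3 is carried out by $t-2$ calls to $\Stp(0,0,(-1,\dots,-1))$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require A list $\mathcal L$ that computes $\mathcal T$; two masks $X$, $Y$ outside the targets.
\State $\Stp(u,v,w)$ for all $(u,v,w)\in\mathcal L$
\State $\Stp(U_c,0,-\one_c)$ and $\Stp(0,V_c,-\one_c)$ for all $c\in\mathcal T$
\State $C_c\pe(2-g_c)XY$ for all $c\in\mathcal T$
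\end{algorithmic}
\caption{$\mathtt{Pass}(\mathcal L,\mathcal T,X,Y)$: masked products and their correction}
\label{alg:pass}
\end{algorithm}

\begin{lem}\label{lem:pass}
Whatever the initial contents of $C$, algorithm~\ref{alg:pass} adds $(AB)_c$ to
$C_c$ for all $c\in\mathcal T$, and all other blocks of $C$ end with their initial
values. If $X=Y=0$, lines 2 and 3 can be omitted.
\end{lem}
\begin{proof}
Every call to \Stp restores the masks, so all calls see the same $X$ and $Y$.
Line 1 therefore adds to $C_c$ the matrix
\[
\sum_{\mathcal L}w_c\,(X+u(A))(Y+v(B))=(AB)_c+U_c(A)\,Y+X\,V_c(B)+g_cXY.
\]
This is $(AB)_c$ if $X=Y=0$. In general, line 2 subtracts
\[
(X+U_c(A))Y+X(Y+V_c(B))=U_c(A)\,Y+X\,V_c(B)+2XY.
\]
The remaining excess is $(g_c-2)XY$, which line 3 removes.
\end{proof}

\subsection{The algorithm}
Two passes suffice. The first one uses Strassen's terms and treats all blocks
except its two masks. The second one treats these two blocks by the classical
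formula, with two finished blocks as masks.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $A$, $B$ (read-only) and $C$ of dimension $n=2^\ell$; an integer $d$ with $1\leq d\leq\ell$.
\Ensure $C\leftarrow C+AB$.
\State Cut the matrices into $t\times t$ blocks, $t=2^d$. Choose four distinct blocks $X,Y,X',Y'$ of $C$.
\State Let $\mathcal T'$ consist of the positions of $X$ and $Y$, and $\mathcal T$ of all other positions.
\State $\Pass(\mathcal L,\mathcal T,X,Y)$, where $\mathcal L$ lists the $7^d$ terms
  $(u_I,v_I,w_I|_{\mathcal T})$ of~\eqref{eq:unroll}.
\State $\Pass(\mathcal L',\mathcal T',X',Y')$, where $\mathcal L'$ lists the $2t$ terms
  $(A_{i,s},B_{s,j},\one_{(i,j)})$ with $(i,j)\in\mathcal T'$ and $1\leq s\leq t$.
\end{algorithmic}
\caption{\texttt{AccRO}: in-place accumulation with read-only inputs}
\label{alg:ro}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $n=2^\ell\geq2$. Over any ring, algorithm~\ref{alg:ro} is an in-place
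elementary program that computes $C\leftarrow C+AB$ and never writes to $A$ or
$B$. With $b=n/2^d$, it performs at most
\begin{equation}\label{eq:cost}
\bigl(7^d+2\cdot4^d+4\cdot2^d-4\bigr)W(b)+\bigl(6\cdot12^d+6\cdot8^d+18\cdot2^d\bigr)b^2
\end{equation}
operations. In place and with read-only inputs, one can compute:
\begin{enumerate}
\item[(a)] $C\leftarrow C+AB$, and more generally $C\leftarrow\alpha AB+\beta C$
  for ring elements $\alpha,\beta$, in $5n^\tau+\GO{n^{2.54}}$ operations;
\item[(b)] $C\leftarrow AB$ in $5n^\tau+\GO{n^{2.38}}$ operations.
\end{enumerate}
\end{thm}
\begin{proof}
The lists $\mathcal L$ and $\mathcal L'$ compute $\mathcal T$ and $\mathcal T'$,
and in each pass the masks are not targets. So lemma~\ref{lem:pass} gives the
correctness. All instructions write to cells of $C$. The only other cells
involved are those of $A$ and $B$, which are read in lines 2 and 6 of \Stp.

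We count the calls to \Stp, and the sum of $|u|+|v|+|w|-1$ over those with
$w\neq0$. For the first pass we use lemma~\ref{lem:weights}. In the second pass,
$|U_c|=|V_c|=g_c=t$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{first pass} & \multicolumn{2}{c|}{second pass}\\
line of \Pass & calls & sum, at most & calls & sum, at most\\
\hline
1 & $7^d$ & $3\cdot12^d$ & $2t$ & $4t$\\
2 & $2(t^2-2)$ & $2\cdot8^d$ & $4$ & $4t$\\
3 & $t-2$ & $8^d$ & $t-2$ & $t$\\
\hline
\end{tabular}
\end{center}
Together with~\eqref{eq:stepcost}, this gives~\eqref{eq:cost}.

(a) We have $7^db^\tau=n^\tau$ and $12^db^2=n^2t^{\log_23}$. By
theorem~\ref{thm:mut}, the bound~\eqref{eq:cost} is therefore
\[
5n^\tau+\GO{n^\tau t^{2-\tau}+n^2t^{\tau-2}\log n+n^2t^{\log_23}}.
\]
Take $d=\lceil\ell/3\rceil$, so that $t=\Theta(n^{1/3})$. The three exponents of
$n$ in the error term are then less than $2.539$, $2.270$ and $2.529$.

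For general $\alpha$ and $\beta$, first replace each entry $x$ of $C$ by
$\beta x$. Then run the program with each instruction $x\leftarrow x\pm a$ that
reads an entry $a$ of $A$ replaced by $x\leftarrow x\pm\alpha a$. This adds
$(\alpha A)B$ to $\beta C$, and takes $\GO{12^db^2}$ more operations.

(b) Set $C$ to zero and run algorithm~\ref{alg:ro}. The masks of the first pass
are zero, so its lines 2 and 3 are omitted. The cost is at most
\begin{equation}\label{eq:cost0}
\bigl(7^d+3\cdot2^d+2\bigr)W(b)+\bigl(6\cdot12^d+18\cdot2^d\bigr)b^2,
\end{equation}
which is
$5n^\tau+\GO{n^\tau t^{1-\tau}+n^2t^{\tau-2}\log n+n^2t^{\log_23}}$.
With $d=\lceil0.238\,\ell\rceil$, all three exponents are less than $2.378$.
\end{proof}

Neither the lists nor a recursion stack need to be stored.

\begin{prop}\label{prop:control}
Algorithm~\ref{alg:mut}, and algorithm~\ref{alg:ro} with either of the above
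values of $d$, can be run with $\GO{1}$ integer registers of $\GO{\log n}$ bits
and $\GO{n^\tau}$ integer operations.
\end{prop}
\begin{proof}
An active call to \Sw is described by its level, its direction, its current line
and the corners of its three arguments. On making a call, we append the current
line number as a base-$17$ digit to one integer, which thus has at most $\ell$
digits. On return we remove this digit. Together with the level, it tells which
offsets were added to the corners and whether the direction was reversed. So the
description of the caller is recovered in $\GO{1}$ operations. The programs
$\varphi_\ell,\psi_\ell,\pi_\ell,\rho_\ell$ and their inverses are handled in the
same way.

In algorithm~\ref{alg:ro}, terms and blocks are enumerated by counters, and each
coefficient is computed when it is needed. In the second pass this is a comparison
of indices. In the first pass, an entry of $u_I$, $v_I$, $w_I$, $U_c$ or $V_c$ is
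a product of $d$ entries of a fixed table, and has absolute value at most $t$.
The coefficients for one call to \Stp thus take $\GO{dt^2}$ integer operations.
This is $\GO{b^2}$ because $t=\GO{n^{1/3}}$, and there are $\GO{7^d}$ calls.
\end{proof}

\subsection{The rectangular case}
Read-only inputs can be padded with zeros at no cost in memory.

\begin{prop}\label{prop:rect}
Let $m,k,n$ be positive integers and $\mu=\min(m,k,n)$. Over any ring, for
read-only $A$ and $B$ of dimensions $m\times k$ and $k\times n$, one can compute
$C\leftarrow C+AB$ in place with $\GO{mkn\,\mu^{\tau-3}}$ operations.
\end{prop}
\begin{proof}
For $\mu=1$ use the classical algorithm. Otherwise let $p$ be the largest power of
two not exceeding $\mu$. Cut each of the three index ranges into intervals of
length $p$, the last one possibly shorter. For each triple $(J_1,J_2,J_3)$ of
intervals, we must add $A_{J_1,J_2}B_{J_2,J_3}$ to $C_{J_1,J_3}$. Extend the three
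intervals to length $p$ inside their ranges, and take the program of
theorem~\ref{thm:main}(a) on the resulting $p\times p$ windows. Skip each
instruction $x\leftarrow x\pm y$ in which $y$ is an input entry outside
$A_{J_1,J_2}$ and $B_{J_2,J_3}$. The inputs are read only by instructions of this
form, so the effect is that of replacing these entries by zero, as required. There
are at most $8mkn/p^3$ triples, each of cost $\GO{p^\tau}$.
\end{proof}

\section{Other multiplication schemes}\label{sec:general}
Table~\ref{tab:sweep} depends on the structure of Strassen's formulas, but
lemma~\ref{lem:pass} does not. In this section the entries belong to a field $K$.
Programs are straight-line, and may also contain the instructions
$x\leftarrow x+\lambda y$ (cost $2$) and $x\leftarrow\lambda x$ (cost $1$) for
constants $\lambda\in K$.

A $\langle q_1,q_2,q_3;r\rangle$ \emph{scheme} is a list of $r$ terms, with
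coefficients in $K$, that computes all entries of the product of a
$q_1\times q_2$ matrix by a $q_2\times q_3$ matrix. It applies to block matrices
and can be unrolled as in~\eqref{eq:unroll}.

\begin{thm}\label{thm:general}
Fix a $\langle q_1,q_2,q_3;r\rangle$ scheme over $K$ with
$2\leq q_2\leq\min(q_1,q_3)$ and $r>q_1q_3$. There are $\kappa,\delta>0$,
depending only on the scheme, with the following property. Fix a division-free
straight-line program that multiplies $h\times h$ matrices in $N$ operations.
For read-only $A$ and $B$ of dimensions $hq_1^\ell\times hq_2^\ell$ and
$hq_2^\ell\times hq_3^\ell$, with $\ell\geq1$, one can compute $C\leftarrow C+AB$
with at most $N$ extra cells and at most
\[
(N+\kappa h^2)\,r^\ell+\GO{r^{(1-\delta)\ell}}
\]
operations. For $h=1$, no extra cell is needed.
\end{thm}
\begin{proof}
Put $Q=q_1q_3$. We first describe a replacement for \AccM in dimensions
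$hq_1^j,hq_2^j,hq_3^j$. It is the generic algorithm of~\cite{DG} with a cut-off.
For $j=0$, run the given program in the extra cells and add its result to the
output; if $h=1$, use the single instruction $z\pe xy$. For $j\geq1$, take in turn
each term $(u,v,w)$ of the scheme with $u$, $v$, $w$ all nonzero. Choose a block of
the left input with a nonzero coefficient in $u$, and replace it by the value of
$u$, using a scaling and additions of multiples of the other blocks. Do the same
with $v$ on the right input. Distribute the product of these two blocks as in
lines 3 to 5 of \Stp. Line 4 now consists of a scaling of $C_c$ by $w_c^{-1}$, a
recursive call, and a scaling by $w_c$. Finally undo the changes to the two input
blocks.

Since $q_2\leq\min(q_1,q_3)$, each block has at most $h^2Q^{j-1}$ entries. Hence the
cost satisfies $s_0\leq N+h^2$ and $s_j\leq rs_{j-1}+\kappa'h^2Q^{j-1}$, where
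$\kappa'$ depends only on the scheme. This gives
\[
s_j\leq(N+\kappa h^2)\,r^j,\qquad\kappa=1+\frac{\kappa'}{r-Q}.
\]

Now run algorithm~\ref{alg:ro} with $d$ levels of the scheme unrolled,
$1\leq d\leq\ell$, and with this subroutine (and the two scalings) in line 4 of
\Stp. The matrix $C$ has $Q^d\geq4$ blocks. Again because
$q_2\leq\min(q_1,q_3)$, a block of $A$ or of $B$ fits inside a block of $C$, and we
take as masks the upper left corners, of the appropriate shapes, of the four
chosen blocks. The list $\mathcal L'$ has $2q_2^d$ terms. As \Stp now accepts any
$w\in K^{\mathcal T}$, line 3 of \Pass is the single call
$\Stp(0,0,(2-g_c)_c)$. The proof of lemma~\ref{lem:pass} is unchanged, so the
result is correct.

There are $r^d+\GO{Q^d}$ calls to \Stp. Besides the subroutine, each one makes
$\GO{1}$ operations per entry of $A$, $B$ and $C$, so it costs
$s_{\ell-d}+\GO{Q^\ell}$. The total is at most
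\[
(N+\kappa h^2)\,r^\ell+\GO{r^\ell(Q/r)^d+r^dQ^\ell}.
\]
Write $Q=r^{1-\eta}$ with $0<\eta<1$, and take $d=\lceil\eta\ell/2\rceil$. The two
error terms are $\GO{r^{(1-\eta^2/2)\ell}}$ and $\GO{r^{(1-\eta/2)\ell}}$, so
$\delta=\eta^2/2$ is suitable.
\end{proof}

\begin{cor}\label{cor:general}
Let $K$ be a field, $\omega$ its exponent of matrix multiplication, and
$\varepsilon>0$. Consider $C\leftarrow C+AB$ for $n\times n$ matrices over $K$,
with $A$ and $B$ read-only.
\begin{enumerate}
\item[(a)] For all $n$, it is computed by an in-place straight-line program of cost
  $\GO{n^{\omega+\varepsilon}}$.
\item[(b)] Suppose that $K$ has a $\langle q,q,q;r\rangle$ scheme with $q\geq2$ and
  $\sigma=\log_qr>2$. Suppose also that, for $n$ a power of $q$, some division-free
  straight-line programs with unrestricted memory multiply $n\times n$ matrices in
  $(\gamma+o(1))n^\sigma$ operations. Then for all large enough powers $n$ of $q$,
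  the accumulation takes at most $(\gamma+\varepsilon)n^\sigma$ operations, with a
  number of extra cells independent of $n$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) The exponent $\omega$ is also that of the rank of matrix
multiplication~\cite[chapter~15]{BCS}. So for some large $q$ there is a
$\langle q,q,q;r\rangle$ scheme with
$r=\lfloor q^{\omega+\varepsilon}\rfloor>q^2$, after adding zero terms if
necessary. Theorem~\ref{thm:general} with $h=1$ covers the powers of $q$. Its
programs read the inputs only through instructions $x\leftarrow x+\lambda y$, so
the proof of proposition~\ref{prop:rect}, with $p$ a power of $q$, covers all $n$.

(b) Since $\sigma>2$, we can fix a power $h$ of $q$ for which the cost $N$ of the
given program satisfies $N+\kappa h^2\leq(\gamma+\varepsilon/2)h^\sigma$. For
$n=hq^\ell$ we have $h^\sigma r^\ell=n^\sigma$, and theorem~\ref{thm:general}
applies.
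\end{proof}

For example, Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y~\cite{DPSST}
obtain the leading term $\frac{17}{3}n^{\log_448}$ from a
$\langle4,4,4;48\rangle$ scheme, in characteristic other than $2$. Part (b) turns it
into $(\frac{17}3+\varepsilon)n^{\log_448}$ with accumulation, read-only inputs and
constant extra memory. Likewise, part (a) carries over any upper bound on $\omega$,
such as the bound $\omega\leq9/4$ over $\mathbb C$ announced in~\cite{OpenAI}.

\section{Conclusion}
For dimensions that are powers of two, the leading constant of the in-place product
with read-only inputs drops from $7.2$ to $5$. The same constant holds with
accumulation, where the earlier schedules needed either temporary blocks or write
access to the inputs. Table~\ref{tab:summary} compares the algorithms.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|c|l|}
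\hline
 & Algorithm & Inputs & Extra cells & Operations\\
\hline
$AB$ & \cite{Douglas} & read-only & $\frac23n^2$ & $6n^\tau-5n^2$\\
 & \cite{KS} & read-only & $\GO{n^2}$ & $5n^\tau+\GO{n^2\log n}$\\
 & \cite{BDPZ} & destroyed & $0$ & $6n^\tau-5n^2$\\
 & \cite{BDPZ} & read-only & $0$ & $7.2n^\tau-13n^2+6.8n$\\
 & Theorem~\ref{thm:main}(b) & read-only & $0$ & $5n^\tau+\GO{n^{2.38}}$\\
\hline
$C+AB$ & \cite{Huss} & read-only & $n^2$ & $6n^\tau-4n^2$\\
 & \cite{BDPZ} & read-only & $\frac23n^2$ & $(6+o(1))n^\tau$\\
 & \cite{BDPZ} & read-only & $(n/t)^2$ & $6t^{3-\tau}n^\tau-4tn^2$\\
 & \cite{DG} & modified, restored & $0$ & $8n^\tau-6n^2$\\
 & Theorem~\ref{thm:mut} & modified, restored & $0$ & $5n^\tau+\frac92n^2\log_2n-3$\\
 & Theorem~\ref{thm:main}(a) & read-only & $0$ & $5n^\tau+\GO{n^{2.54}}$\\
\hline
\end{tabular}
\caption{Costs for $n\times n$ matrices, with $n$ a power of two and $\tau=\log_27$}
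\label{tab:summary}
\end{table}

A cut-off lowers the constants further. Theorems~\ref{thm:mut} and~\ref{thm:main}
apply to the ring of $h\times h$ matrices, where the two
instructions~\eqref{eq:instr} can be executed classically, in place, with $h^2$
and $2h^3$ scalar operations. Up to lower order terms, our programs contain
$3(n/h)^\tau$ instructions of the first kind and $(n/h)^\tau$ of the second. The
leading constant thus becomes $(2h^3+3h^2)/h^\tau$. For $h=8$ this is
$1216/343<3.55$, which matches the constant obtained with temporaries in~\cite{CH}.

With read-only inputs, the lower order terms are significant at moderate sizes. For
$n=1024$ and $d=3$, the bound~\eqref{eq:cost0} is about $1.88\cdot10^9$ operations,
against $2.02\cdot10^9$ for the read-only in-place algorithm of~\cite{BDPZ}. For
$n=4096$ and $d=4$, the bound~\eqref{eq:cost} is still about $7.4n^\tau$. We make
no claim about running times. Nor do we make any about floating point accuracy,
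which the masks may degrade.

Two questions remain. The first is whether the error term of
theorem~\ref{thm:main} can be reduced to the $\GO{n^2\log n}$ of
theorem~\ref{thm:mut}. The second concerns lower bounds:
proposition~\ref{prop:lower} applies to circuits that multiply exactly Strassen's
linear forms, and we have not proved a bound for programs that, like
algorithm~\ref{alg:ro}, multiply masked forms.

\end{document}
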